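# Convex Learning of Unimodal Distributions for Ordinal Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

In ordinal classification the labels are ordered, and a prediction set should be a run of consecutive labels. Conformal methods that rank labels by probability return such runs when the fitted distribution is unimodal. Unimodality with an unknown mode, however, is a classical non-convex constraint. We show that this non-convexity can be removed by changing the scoring rule. For any finite number $K$ of labels, we construct an explicit score that is strictly proper on the unimodal distributions and under which their logits form a convex set. The resulting output layer is always unimodal and reaches every unimodal distribution exactly. Its loss is convex, and on that convex set it equals the negative score of the output. For $K\ge3$, no such layer exists for the logarithmic, Brier or ranked probability score. Under the new score, $J$ unimodal experts can be combined into unimodal forecasts with regret $O(K^{3/2}\log J)$ at every horizon. Given i.i.d. data, dense features and a unimodal truth, stochastic gradient training is consistent. The construction extends to labels on trees, partial orders and all finite convex geometries. No score of this kind exists for cycles of four or more labels.

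## 1 Introduction

Disease stages, age groups and clothing sizes are ordered labels. A prediction set for such a label should be contiguous, should be small, and should contain the truth with a prescribed probability. Dey, Merugu and Kaveri [1] meet these needs by constraining a network to output unimodal distributions and then applying Adaptive Prediction Sets (APS) [2]. Their method, COPOC, gives nearly minimal sets if the fitted model is close to a unimodal truth.

Whether training finds such a model is a separate question. The authors report that convergence depends on details of their output layer. They leave open its consistency and its extension to partially ordered or hierarchical labels. The underlying difficulty is that neither the average of two unimodal distributions nor the average of their softmax logits need be unimodal. For a single distribution one can try each mode in turn, but with covariates every input has its own unknown mode. Existing constrained estimators therefore either train a non-convex layer or keep a convex subclass, such as the log-concave distributions.

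We show that the whole class can be kept without giving up convexity. Our contributions, all for finite label sets, are as follows.

1. We construct a proper scoring rule under which the unimodal distributions are convex in logit space. It yields an exactly universal unimodal layer with a convex loss (Theorem 2).
2. For $K\ge3$, we prove this impossible for every proper score that is smooth and non-degenerate near the uniform distribution. With cross-entropy, fitting linear logits under unimodality constraints is NP-hard already for $K=3$ (Theorem 1). With the new score it is a convex program.
3. We obtain a unimodality-preserving ensemble rule with horizon-free regret in the new score (Theorem 3). For i.i.d. data, dense features and a unimodal truth, we prove that training is consistent and that the conformal sets approach the oracle (Theorem 4 and Corollary 1).
4. Among intersection-closed notions of contiguity that allow a distribution without ties, we show that such a score exists exactly for convex geometries (Theorem 5).

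## 2 Convex Unimodal Learning Problem

**Notation:** The labels are $[K]=\{1,\dots,K\}$, with $K\ge2$. The simplex $\Delta$ has vertices $e_y$ and center $u$. The norm $\|\cdot\|$ is Euclidean, and vector inequalities hold coordinatewise. We write $p(x)$ for the law of $Y$ given $X=x$.

A distribution $p$ is *unimodal* if every superlevel set $\{y:p_y\ge t\}$ is an interval. Let $\mathcal U\subseteq\Delta$ be the set of these distributions.

A *score* $\sigma$ pays $\sigma_y(q)\in[-\infty,\infty)$ to the forecast $q$ when label $y$ occurs. It is *proper* on $\mathcal V\subseteq\Delta$ if $\langle p,\sigma(p)\rangle\ge\langle p,\sigma(q)\rangle$ for all $p,q\in\mathcal V$. It is *strictly proper* if equality forces $p=q$. The *logits* of $\mathcal V$ are
$$Z_\sigma(\mathcal V)=\{\sigma(q)+c\mathbf 1:\ q\in\mathcal V,\ c\in\mathbb R\}.$$
For the logarithmic score these are the usual softmax inputs.

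**Definition.** A score *convexifies* $\mathcal V$ if it is finite, continuous and strictly proper on $\mathcal V$, and $Z_\sigma(\mathcal V)$ is convex.

Our objective is to convexify $\mathcal U$.

We also consider online forecasting. In each of $T$ rounds a forecaster sees the forecasts of $J$ experts, issues its own, and observes a label. Its *regret* is the total score of the best expert minus its own total score.

## 3 Related Work

**Conformal Prediction.** Contiguous sets can be obtained by greedy expansion [3], by a search for the shortest window [4], or from the ranked probability score [5]. The oracle size guarantees of [1, 6] assume an accurate conditional distribution. Corollary 1 uses an argument of the same type, with the accuracy supplied by Theorem 4.

**Ordinal Classification.** Parametric unimodal layers [7, 8] cover only part of $\mathcal U$. The non-parametric layers of [1, 9, 10] are built from cumulative sums and give non-convex likelihoods.

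**Shape Constraints.** Exact unimodal fitting usually enumerates the mode [11]. The closest work to ours is by Koenker and Mizera [12], who adapt the fitting criterion to the constraint and obtain convex programs for $\rho$-concave densities. The full unimodal class arises there only in the limit $\rho\to-\infty$. Passing to Wasserstein geometry does not make the class convex either [13]. To our knowledge, no proper score convexifying $\mathcal U$ was known.

**Borrowed Ideas.** We normalize as in the spherical score [14], and our layer uses a Fenchel–Young loss with a sparsemax-type formula [15]. Averaging score vectors is quasi-arithmetic pooling [16], and our regret analysis uses Vovk's mixability [17]. Bauschke et al. [18] observed that a gradient map can send a non-convex set to a convex one. Slow rates caused by tied optima go back to [19]. The convex test functions of Dupuis and Ishii [20] guided our design. The convex geometries of [21] have a related topological property: their chains triangulate a ball [22].

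## 4 Solution Approach

We first identify what prevents convexity under the usual scores (Sec. 4.1). We then build a score that avoids the obstruction (Sec. 4.2). Complete proofs are in Appendix A.

### 4.1 The Obstruction for Standard Scores

Call $\sigma$ *regular* if it is proper on $\Delta$, is finite and continuously differentiable near $u$, and satisfies $\langle v,\sigma'(u)v\rangle>0$ for every $v\ne0$ with zero sum. The logarithmic, Brier, spherical and ranked probability scores are regular.

**Theorem 1.** *Let $K\ge3$ and let $\sigma$ be regular.*

*(a) There are $q^0,q^1\in\mathcal U$ with positive entries, and $\gamma>0$, such that every $q\in\mathcal U$ has a label $y$ with*
$$\sigma_y(q)<\tfrac12\big(\sigma_y(q^0)+\sigma_y(q^1)\big)-\gamma .$$
*Hence, if $G$ maps a convex set into $\mathcal U$ with $G(z^0)=q^0$ and $G(z^1)=q^1$, no loss that is convex in $z$ can dominate $-\sigma_y(G(z))$ and equal it at $z^0$ and $z^1$.*

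*(b) Against two suitable constant unimodal experts, every deterministic forecaster with outputs in $\mathcal U$ has worst-case regret $\Omega(T)$. Every randomized one has worst-case expected regret $\Omega(\sqrt T)$.*

*(c) For $K=3$, it is NP-hard to minimize the total cross-entropy of a softmax model with linear logits, subject to unimodal outputs at the training inputs. This holds even to within some absolute additive constant.*

*Proof Sketch:* Near $u$ a regular score is almost linear, so it preserves the inward corner that $\mathcal U$ has there. The corner produces label distributions with two tied best unimodal fits. Such ties give (b) and encode Boolean variables in (c). □

Part (a) also covers training an unconstrained model and repairing its output afterwards. A convex training loss cannot then be a tight upper bound on the loss of the repaired forecast.

### 4.2 A Score That Makes Unimodality Convex

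The idea is to use a score that cannot see valleys, so that every distribution has the same score vector as some unimodal one. The score must still be continuous and must separate all unimodal distributions. Isotonic regression of the *increments* of a distribution achieves all three properties.

**Construction.** Let $\mathcal O$ be a set of $r$ orderings $\pi=(\pi_1,\dots,\pi_K)$ of the labels. For ordinal labels, $\mathcal O$ consists of the increasing and the decreasing order, so $r=2$. Put
$$M=2\sqrt r\,K^{3/2}.$$
For $v\ge0$, define the running maxima and the *envelope* by
$$R^\pi(v)_{\pi_k}=\max_{j\le k}v_{\pi_j},\qquad \operatorname{env}v=\min_{\pi\in\mathcal O}R^\pi(v).$$
Each superlevel set of $\operatorname{env}v$ is the smallest interval containing the corresponding superlevel set of $v$. Thus for $p\in\Delta$ the distribution $\bar p=\operatorname{env}p/\|\operatorname{env}p\|_1$ is unimodal, and $\bar p=p$ when $p\in\mathcal U$.

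For each $\pi\in\mathcal O$ and $k\in[K]$, let
$$A_{\pi,k}v=(v_{\pi_1},\ v_{\pi_2}-v_{\pi_1},\ \dots,\ v_{\pi_k}-v_{\pi_{k-1}}),\qquad C_k=\{w\in\mathbb R^k:w_1\ge\dots\ge w_k\ge0\}.$$
Stack these $rK$ maps and divide by $\sqrt{4rK}$ to obtain a matrix $A$. Each $A_{\pi,k}$ has operator norm at most $2$, so $\|A\|\le1$. Let $C$ be the product of the matching cones and $\Pi_C$ the Euclidean projection onto it. Define
$$W(v)=\Pi_C(Av),\qquad N(v)=\|W(v)\|,\qquad s(p)=\frac{A^\top W(p)}{N(p)}.\tag{1}$$
The map $s$ is our score. The pool-adjacent-violators algorithm evaluates it in $O(rK^2)$ operations.

**Lemma 1.** *For $v,v'\ge0$:*

*(a) $W(\operatorname{env}v)=W(v)$.*

*(b) $A^\top W(v)$ is nonnegative and vanishes wherever $v$ does.*

*(c) $\|\operatorname{env}v-\operatorname{env}v'\|_1/M\le\|W(v)-W(v')\|\le\|v-v'\|$.*

*Proof Sketch:* The partial sums of each projected block form a nondecreasing concave majorant of a prefix of $v$. This majorant passes over the valleys and ends at the running maximum. □

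Taking $v'=0$ gives $1/M\le N\le1$ on $\Delta$, so $s$ is well defined.

For a network output $z\in\mathbb R^K$, define the potential, the layer and the loss by
$$\Psi(z)=\max_{p\in\Delta}\{\langle z,p\rangle-N(p)\},\qquad H(z)=\overline{p_z},\qquad L(z,y)=\Psi(z)-z_y,\tag{2}$$
where $p_z$ is any maximizer. Write $D(p,q)=\langle p,s(p)-s(q)\rangle$ for the expected score lost by forecasting $q$.

**Theorem 2 (main result).**

*(a) The score $s$ takes values in $[0,1]^K$ and is $2M$-Lipschitz and proper on $\Delta$. For $p\in\Delta$ and $q\in\mathcal U$,*
$$D(p,q)\ge\frac{\|\bar p-q\|_1^2}{8M^2}.\tag{3}$$

*(b) The layer $H:\mathbb R^K\to\mathcal U$ is well defined and Lipschitz, and $s(H(z))=(z-\Psi(z)\mathbf 1)_+$.*

*(c) The score $s$ convexifies $\mathcal U$, with logit set*
$$Z=\{z:\ \min_y z_y\ge\Psi(z)\}.$$
*The layer maps $Z$ onto $\mathcal U$. The loss $L(\cdot,y)$ is convex on $\mathbb R^K$, and $L(z,y)\ge-s_y(H(z))$, with equality for $z\in Z$.*

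*(d) On $\mathcal U$, the score $s$ coincides with a Lipschitz score that is strictly proper on all of $\Delta$.*

*Proof Sketch:* The score is the gradient of the convex function $N$. The optimality conditions of (2) give $s(p_z)=(z-\Psi(z)\mathbf 1)_+$. By Lemma 1, replacing $p_z$ by its unimodal envelope leaves this vector unchanged. □

Problem (2) is a second-order cone program with $O(rK^2)$ variables. An $\epsilon$-optimal $p$ satisfies $D(p,H(z))\le\epsilon$ by part (b), so $\|\bar p-H(z)\|_1\le M\sqrt{8\epsilon}$.

The counterpart of the NP-hard problem in Theorem 1(c) is to minimize $\sum_iL(\theta x_i,y_i)$ subject to $\theta x_i\in Z$ for all $i$. This is a convex program.

## 5 Learning Guarantees

We now ask what convexity gives for ensembles, for training and for prediction sets.

### 5.1 Unimodal Ensembles

**Theorem 3.** *Let $q^1,\dots,q^J\in\mathcal U$ have probability weights $\lambda_j$. The unimodal forecast $q=H\big(\sum_j\lambda_js(q^j)\big)$ satisfies, for every label $y$,*
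$$s_y(q)\ \ge\ 2M\log\sum_j\lambda_je^{s_y(q^j)/(2M)}\ \ge\ \sum_j\lambda_js_y(q^j).$$
*Consequently, there is a deterministic forecaster with outputs in $\mathcal U$ whose regret under $s$ is at most $2M\log J$, for all $J$ unimodal experts, all label sequences and all $T$.*

*Proof Sketch:* An average of unit vectors falls short of unit length by at least half their variance. The layer converts this shortfall into a gain at every label. □

### 5.2 Consistency of Training

Let $f$ map inputs into the unit ball of a separable Hilbert space, and set $z_\theta(x)=(\langle\theta_y,f(x)\rangle)_{y\in[K]}$. On $n$ i.i.d. examples, run one pass of stochastic subgradient descent on $L$, starting at $\theta=0$ with step size $n^{-1/2}$. Let $\hat\theta$ be the average of the $n$ iterates at which subgradients are taken, and put $\hat p(x)=H(z_{\hat\theta}(x))$. Define
$$\mathcal R(\theta)=\mathbf E\big[L(z_\theta(X),Y)+N(p(X))\big],\qquad \epsilon_n=\inf_\theta\Big\{\mathcal R(\theta)+\frac{1+\|\theta\|^2/2}{\sqrt n}\Big\}.$$
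When $z_\theta(X)\in Z$ almost surely, $\mathcal R(\theta)$ equals $\mathbf E\,D(p(X),H(z_\theta(X)))$.

**Theorem 4.** *For every law of $(X,Y)$, unimodal or not,*
$$\frac{\mathbf E\,\|\hat p(X)-\overline{p(X)}\|_1^2}{8M^2}\ \le\ \mathbf E\,D(p(X),\hat p(X))\ \le\ \epsilon_n .$$
*If the functions $\langle h,f(\cdot)\rangle$ are dense in $L^1(P_X)$, then $\epsilon_n\to0$.*

*Proof Sketch:* Apply online convex optimization to $L$, and then use (3). □

With dense features, training therefore recovers any unimodal truth. If the truth is not unimodal, training converges to its normalized envelope.

### 5.3 Conformal Prediction Sets

Rank the labels by starting at a mode of $\hat p(x)$ and repeatedly adding the more probable neighbor. The randomized APS conformity score [2] is
$$E(x,y,\xi)=\sum_{y'\text{ ranked before }y}\hat p_{y'}(x)+\xi\,\hat p_y(x),\qquad\xi\sim\mathrm{Unif}[0,1].$$
Fix $\alpha\in(0,1)$. Take $m$ fresh i.i.d. examples with $k=\lceil(1-\alpha)(m+1)\rceil\le m$, and let $\hat t$ be their $k$-th smallest conformity score. The set $\hat S(x)$ contains the top-ranked label and every $y$ with $E(x,y,\xi)\le\hat t$.

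**Corollary 1.** *The set $\hat S(X)$ is contiguous and has marginal coverage at least $1-\alpha$. If $p(X)\in\mathcal U$ almost surely, there is a slack $\Gamma\ge0$, depending on the data and on $X$, such that:*

- *$\mathbf E\,\Gamma\le M\sqrt{8\epsilon_n}+m^{-1/2}$;*
- *$\mathbf P[Y\in\hat S(X)\mid X,\text{data}]\ge1-\alpha-\Gamma$;*
- *$|\hat S(X)|\le|S|$ for every set $S$ whose $p(X)$-probability exceeds $1-\alpha+\Gamma$.*

## 6 Unimodality Beyond Totally Ordered Labels

Let $\mathcal G$ be a family of admissible label sets that contains $\emptyset$ and $[K]$. Let $\mathcal U_{\mathcal G}$ consist of the distributions whose superlevel sets all lie in $\mathcal G$.

A set of orders *generates* $\mathcal G$ if the members of $\mathcal G$ are exactly the intersections of final segments of these orders. The families generated in this way are the *convex geometries* [21]. Two examples address the extensions proposed in [1].

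- **Trees.** Labels are nodes, and admissible sets are connected. For each ordered adjacent pair $(y,y')$, list the nodes on $y$'s side of the edge and then those on the other side, each group in decreasing distance from $y'$. All final segments are connected. A connected set omitting $y$ lies on the far side of one edge at $y$. So $r=2(K-1)$ orders suffice.
- **Partial orders.** An admissible set contains every label lying between two of its members. For each $y$, take a linear extension that lists $\{y'\preceq y\}$ first, and a linear extension of the reversed order that lists $\{y'\succeq y\}$ first. All final segments are admissible. An admissible set omitting $y$ misses one of these two initial sets. So $r=2K$ orders suffice.

**Theorem 5.**

*(a) If $r$ orders generate $\mathcal G$, then Theorems 2–4 hold with $\mathcal U_{\mathcal G}$ in place of $\mathcal U$.*

*(b) Suppose $\mathcal G$ is closed under intersection and $\mathcal U_{\mathcal G}$ contains a distribution with distinct entries. Then some score convexifies $\mathcal U_{\mathcal G}$ if and only if $\mathcal G$ is a convex geometry.*

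*(c) If $\mathcal G$ consists of the arcs of a cycle with $K\ge4$ labels, no score convexifies $\mathcal U_{\mathcal G}$.*

*Proof Sketch:* The construction applies to any set of orders. Conversely, a convexifying score makes $\mathcal U_{\mathcal G}$ homeomorphic to a convex body. This forces the condition in (b) and fails in (c). □

## 7 Conclusion, Broader Impact, and Limitations

On a finite ordered label set, whether unimodality is a convex constraint depends on the scoring rule. The score (1) makes it convex while keeping every unimodal distribution identifiable. Convex training and ensembling can therefore be used directly on models whose prediction sets must be contiguous, as in severity grading.

**Limitations:** Our constants are polynomial in $K$, and we do not know the best possible dependence. We claim no sample-complexity advantage over an unconstrained softmax. Consistency alone can also be obtained by repairing a softmax fit; the new feature is that the convex loss is the proper loss of the unimodal output. Theorem 3 concerns the score $s$ and, by Theorem 1, cannot transfer to regular scores. Training hidden layers remains non-convex, and we report no experiments.

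# APPENDIX

## A Theoretical Analysis

### A.1 Proof of Theorem 1

By regularity there are $\rho,c>0$ with two properties on the ball of radius $2\rho$ about $u$. All entries are at least $1/(2K)$, and $\langle\sigma(q)-\sigma(q'),q-q'\rangle\ge c\|q-q'\|^2$.

By propriety, this inner product is nonnegative for any two forecasts with finite scores. Let $\|a-u\|\le\rho$, let $q\ne a$ have a finite score, and let $e$ be the unit vector from $a$ toward $q$. Splitting the segment at distance $\min(\rho,\|q-a\|)$ from $a$ gives
$$\langle\sigma(q)-\sigma(a),e\rangle\ge c\min(\rho,\|q-a\|).\tag{4}$$

**Part (a).** For small $\varepsilon>0$, set
$$q^0=(1-2\varepsilon)u+2\varepsilon e_1,\qquad q^1=(1-2\varepsilon)u+2\varepsilon e_K.$$
Let $a=(q^0+q^1)/2$ and $\zeta=(\sigma(q^0)+\sigma(q^1))/2$. Differentiability at $u$ gives $\zeta=\sigma(a)+o(\varepsilon)$.

Every $q\in\mathcal U$ has $q_2\ge\min(q_1,q_K)$, whereas $a_1=a_K=a_2+\varepsilon$. Hence $\|q-a\|\ge\varepsilon/2$.

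Suppose some $q\in\mathcal U$ has $\sigma(q)\ge\zeta-\varepsilon^2\mathbf 1$. Then the entries of $g=\sigma(q)-\sigma(a)$ are at least $-\beta$, where $0\le\beta=o(\varepsilon)$ does not depend on $q$. Propriety gives $\langle a,g\rangle\le0$, so the entries are also at most $2K\beta$. Thus $\|g\|=o(\varepsilon)$, while (4) gives $\|g\|\ge c\varepsilon/2$. For small $\varepsilon$ this is a contradiction, which proves the inequality with $\gamma=\varepsilon^2$.

A loss as described in the theorem would give $\sigma(G((z^0+z^1)/2))\ge\zeta$, which we have just excluded.

**Part (b).** Against a deterministic forecaster, use the experts $q^0,q^1$ and always reveal the label from (a). The regret is at least $\gamma T$.

For randomized forecasters we find two tied optimal forecasts. Let $\mathcal U_\rho=\{q\in\mathcal U:\|q-u\|\le\rho\}$, and let $B$ be the compact convex hull of $\sigma(\mathcal U_\rho)$. Take a saddle point $(b,p)$, with value $t$, of
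$$\max_{b\in B}\ \min_{p\in\Delta}\ \langle p,b-\zeta\rangle .$$
Since $\zeta\in B$, we have $t\ge0$ and hence $b\ge\zeta$. The point $b$ is a mixture of vectors $\sigma(q)$ that maximize $\langle p,\sigma(q)\rangle$ over $\mathcal U_\rho$. By (a), $b\notin\sigma(\mathcal U)$. So there are two maximizers $q',q''$ with different score vectors.

Next we show that $p\to u$ as $\varepsilon\to0$. We have $t\le\langle u,b-\zeta\rangle\le\langle u,\sigma(u)-\zeta\rangle\to0$. Any limit point $p^*$ therefore satisfies $\langle p^*,\sigma(q)-\sigma(u)\rangle\le0$ on $\mathcal U_\rho$. Differentiate along the unimodal rays $u+\tau(e_y-u)$ and average with weights $p^*_y$. This gives $\langle p^*,\sigma'(u)(p^*-u)\rangle\le0$. Propriety gives $\langle u,\sigma'(u)(p^*-u)\rangle=0$, so regularity forces $p^*=u$.

Now let $\|p-u\|\le\rho/3$ and $q\in\mathcal U\setminus\mathcal U_\rho$. If $\sigma(q)$ has an infinite entry, then $\langle p,\sigma(q)\rangle=-\infty$. Otherwise, let $a'$ lie at distance $\rho/3$ from $p$ toward $q$. By propriety and (4),
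$$\langle p,\sigma(p)-\sigma(q)\rangle=\langle p,\sigma(p)-\sigma(a')\rangle+\langle a',\sigma(a')-\sigma(q)\rangle+\langle a'-p,\sigma(q)-\sigma(a')\rangle\ge\frac{c\rho^2}{9}.$$
In contrast, $\langle p,\sigma(p)-\sigma(u)\rangle\to0$. So for small $\varepsilon$, the forecasts $q',q''$ are optimal over all of $\mathcal U$.

Draw the labels i.i.d. from $p$. No unimodal forecaster has a larger expected score than these two experts. Since $p$ has full support, the difference of their totals is a non-degenerate centered random walk. The better expert therefore exceeds the common mean by $\Omega(\sqrt T)$ in expectation.

**Part (c).** We reduce from positive 1-in-3 SAT, which is NP-complete [23]. Describe a logit vector by its increments $(z_2-z_1,z_3-z_2)$, and put $\kappa=\log(4/3)$.

For $K=3$ we have $\mathcal U=\{q_2\ge q_3\}\cup\{q_2\ge q_1\}$. The label counts $(4,2,4)$ thus have exactly two optimal unimodal fits, $(.4,.3,.3)$ and $(.3,.3,.4)$. Their increments are $\mathsf F=(-\kappa,0)$ and $\mathsf T=(0,\kappa)$.

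Take a basis vector $x_0$, and one further basis vector $x_i$ for each variable. Create the following groups of ten examples.

| Input | Label counts | Optimal increments |
|---|---|---|
| $x_0$ | $(4,3,3)$ | $\mathsf F$ |
| $x_i$, for each variable | $(4,2,4)$ | $\mathsf F$ or $\mathsf T$ |
| $x_i+x_j+x_k-2x_0$, for each clause | $(3,3,4)$ | $\mathsf T$ |

A satisfying assignment gives a linear model that is optimal for every group at once.

Conversely, by compactness of $\mathcal U$ there is an absolute $\varepsilon_0>0$ with the following property. If a group's loss is within $\varepsilon_0$ of its minimum, its increments are within $\kappa/10$ of an optimal pair. Suppose the total loss is within $\varepsilon_0$ of the sum of the group minima, and round each variable to $\mathsf F$ or $\mathsf T$. If a clause has $\ell$ true variables, linearity of the second increment gives $|\ell\kappa-\kappa|\le6\kappa/10$. Hence $\ell=1$. □

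### A.2 Proof of Lemma 1

We use standard facts on projection onto a closed convex cone [24]. The map $\Pi_C$ is positively homogeneous and nonexpansive. We have $w=\Pi_C d$ exactly when $w\in C$, $\langle d-w,w'\rangle\le0$ for all $w'\in C$, and $\langle d-w,w\rangle=0$. Finally, $\frac12\|\Pi_Cd\|^2$ is differentiable with gradient $\Pi_Cd$.

Fix a block $(\pi,k)$ and ignore the common scale factor. Write $a_j=v_{\pi_j}$. For $w\in C_k$, put $w_{k+1}=0$ and $b_j=w_1+\dots+w_j$. The cone $C_k$ is generated by the indicators of $\{1,\dots,j\}$, and the coefficients of $w$ on these generators are $w_j-w_{j+1}$. Hence $w=\Pi_{C_k}A_{\pi,k}v$ exactly when
$$b_j\ge a_j\ \text{ for all }j\le k,\qquad b_j=a_j\ \text{ whenever }w_j>w_{j+1}.\tag{5}$$

**Part (a).** Let $a'_j=(\operatorname{env}v)_{\pi_j}$. Since $b$ is nondecreasing,
$$a_j\le a'_j\le\max_{i\le j}a_i\le b_j.$$
So the same $w$ satisfies (5) for $a'$.

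**Part (b).** The entry of $A_{\pi,k}^\top w$ at $\pi_j$ is $w_j-w_{j+1}\ge0$ for $j\le k$, and the other entries are zero. If this entry is positive, then $a_j=b_j\ge w_j>0$.

**Part (c).** The upper bound follows from nonexpansiveness and $\|A\|\le1$.

For the lower bound, we first show that $b_k=\max_{j\le k}a_j$. The inequality $\ge$ follows from (5) and the monotonicity of $b$. The reverse inequality is trivial if $w=0$. Otherwise the last $j$ with $w_j>0$ satisfies $b_k=b_j=a_j$.

Let $w'$ be the corresponding block for $v'$, and let $y=\pi_k$. By Cauchy–Schwarz,
$$\|w-w'\|^2\ge\big(R^\pi(v)_y-R^\pi(v')_y\big)^2/K .$$
Two minima differ by at most the largest difference of their arguments. Summing over all blocks and restoring the scale therefore gives
$$\|W(v)-W(v')\|^2\ge\frac{\|\operatorname{env}v-\operatorname{env}v'\|^2}{4rK^2}\ge\frac{\|\operatorname{env}v-\operatorname{env}v'\|_1^2}{M^2}.\qquad\square$$

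### A.3 Proof of Theorem 2

Put $\omega(p)=W(p)/N(p)$, a unit vector in $C$. The projection facts give
$$\langle Av,w\rangle\le\langle W(v),w\rangle\le N(v)\|w\|\quad\text{for }w\in C,\tag{6}$$
with equality throughout at $w=W(v)$. Thus $N(v)=\max\{\langle Av,w\rangle:w\in C,\ \|w\|\le1\}$ is convex. On $\Delta$ we have $\nabla N=s=A^\top\omega$ and $\langle p,s(p)\rangle=N(p)$. Lemma 1(a) and homogeneity give $s(\bar p)=s(p)$.

**Part (a).** The range follows from Lemma 1(b) and $\|A\|\le1$. Also,
$$\|s(p)-s(q)\|\le\|\omega(p)-\omega(q)\|\le\frac{2\|W(p)-W(q)\|}{N(p)}\le2M\|p-q\|.$$
With $t=N(p)/N(q)$, inequality (6) gives
$$D(p,q)\ge N(p)-\langle W(p),\omega(q)\rangle=\frac{\|W(p)-W(tq)\|^2}{2N(p)}\ge0,$$
so $s$ is proper.

For $q\in\mathcal U$ we have $\operatorname{env}(tq)=tq$. Let $c=\|\operatorname{env}p\|_1\ge1$ and $d=\|c\bar p-tq\|_1$. Lemma 1(c) and $N(p)\le1$ give $D(p,q)\ge d^2/(2M^2)$. Since $|c-t|\le d$, we have $\|\bar p-q\|_1\le\|c\bar p-cq\|_1\le2d$. This proves (3).

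**Part (b).** Let $p$ be a maximizer in (2). The optimality conditions give a constant $c$ such that $z_y-s_y(p)\le c$ for all $y$, with equality when $p_y>0$. Averaging under $p$ shows that $c=\Psi(z)$.

If $p_y>0$, then $z_y-\Psi(z)=s_y(p)\ge0$. If $p_y=0$, then $z_y-\Psi(z)\le s_y(p)=0$ by Lemma 1(b). Hence
$$s(\bar p)=s(p)=(z-\Psi(z)\mathbf 1)_+ .$$

For $q,q'\in\mathcal U$ we have $D(q,q')+D(q',q)=\langle q-q',s(q)-s(q')\rangle$. So (3) yields
$$\|q-q'\|_1\le4M^2\|s(q)-s(q')\|_\infty .$$
Thus $s$ is injective on $\mathcal U$, and $\bar p$ does not depend on the maximizer. Since $\Psi$ is $1$-Lipschitz for $\|\cdot\|_\infty$, we also get $\|H(z)-H(z')\|_1\le8M^2\|z-z'\|_\infty$.

**Part (c).** Let $z=s(q)+c\mathbf 1$ with $q\in\mathcal U$. Propriety gives $\langle z,p\rangle-N(p)\le c$, with equality at $p=q$. Hence $\Psi(z)=c$, $H(z)=q$ and $\min_yz_y\ge\Psi(z)$.

Conversely, if $\min_yz_y\ge\Psi(z)$, part (b) gives $z=s(H(z))+\Psi(z)\mathbf 1$. This identifies $Z_s(\mathcal U)$ with $Z$ and shows that $H(Z)=\mathcal U$.

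The function $\Psi$ is a maximum of affine functions, so each $L(\cdot,y)$ is convex. Therefore $Z=\bigcap_y\{L(\cdot,y)\le0\}$ is convex. Continuity and strict propriety on $\mathcal U$ follow from (a). The comparison of $L$ with $-s_y(H(z))$ is immediate from (b).

**Part (d).** We use the following result [25, Theorem 1.3]. Let $F$ and $G$ be a real function and a vector field on a subset of a Hilbert space. Suppose that, for some $\Lambda>0$ and all $p,q$ in the subset,
$$F(p)-F(q)-\langle G(q),p-q\rangle\ge\|G(p)-G(q)\|^2/(2\Lambda).$$
Then $F$ extends to a convex function on the whole space whose gradient is Lipschitz and extends $G$.

Let $\mu=1/(8M^2)$. On $\mathcal U$, take $F(q)=N(q)-\mu\|q\|^2/2$ and $G(q)=s(q)-\mu q$. The left side above equals $D(p,q)-\mu\|p-q\|^2/2$, which is at least $\mu\|p-q\|^2/2$ by (3). Since $G$ is Lipschitz, the hypothesis holds.

Add $\mu\|\cdot\|^2/2$ to the extension to obtain a strongly convex function $\Phi$. The score
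$$q\mapsto\nabla\Phi(q)+\big(\Phi(q)-\langle\nabla\Phi(q),q\rangle\big)\mathbf 1$$
is Lipschitz and strictly proper on $\Delta$. It equals $s$ on $\mathcal U$ because $N(q)=\langle s(q),q\rangle$. □

### A.4 Proof of Theorem 3

Let $w=\sum_j\lambda_j\omega(q^j)\in C$ and $z=A^\top w=\sum_j\lambda_js(q^j)$. Put $\eta=1/(2M)$ and
$$\nu=\sum_j\lambda_j\|\omega(q^j)-w\|^2=1-\|w\|^2 .$$
By (6), $\langle z,p\rangle\le\sqrt{1-\nu}\,N(p)\le(1-\nu/2)N(p)$ for $p\in\Delta$. Since $N\ge1/M$ on $\Delta$, we get $\Psi(z)\le-\eta\nu$. Theorem 2(b) then gives $s_y(q)\ge z_y+\eta\nu$.

Under $\lambda$, the numbers $s_y(q^j)-z_y$ lie in $[-1,1]$ and have mean zero. Their variance is at most $\nu$, because $\|A\|\le1$. Using $e^t\le1+t+t^2$ for $|t|\le1$,
$$\sum_j\lambda_je^{\eta s_y(q^j)}\le e^{\eta z_y}(1+\eta^2\nu)\le e^{\eta s_y(q)}.$$
This is the first inequality, and the second is Jensen's.

Online, weight each expert in proportion to $\exp(\eta\times\text{its total past score})$. Multiplying the displayed inequality over the rounds gives
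$$\frac1J\sum_j\exp\Big(\eta\sum_ts_{y_t}(q^j_t)\Big)\le\exp\Big(\eta\sum_ts_{y_t}(q_t)\Big).$$
The regret is therefore at most $\eta^{-1}\log J$. □

### A.5 Proof of Theorem 4

The vector $p_z-e_y$ is a subgradient of $L(\cdot,y)$ at $z$. The induced subgradient in $\theta$ has squared norm at most $2$. With step size $\tau$, online subgradient descent therefore has regret at most $\|\theta\|^2/(2\tau)+\tau n$ against each $\theta$ [26]. Taking expectations and using the convexity of $\mathcal R$ gives $\mathbf E\,\mathcal R(\hat\theta)\le\epsilon_n$.

Theorem 2(c) gives $\mathcal R(\theta)\ge\mathbf E\,D(p(X),H(z_\theta(X)))$ for every $\theta$. Together with (3), this proves both inequalities.

Let $z^*(x)=s(p(x))$. This function is bounded and satisfies $\Psi(z^*(x))=0$, so $\mathbf E\,L(z^*(X),Y)=-\mathbf E\,N(p(X))$. Hence
$$\mathcal R(\theta)\le2\,\mathbf E\|z_\theta(X)-z^*(X)\|_\infty .$$
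Density gives $\inf\mathcal R=0$, and so $\epsilon_n\to0$. □

### A.6 Proof of Corollary 1

Since $\hat p(x)$ is unimodal, the ranking lists its entries in nonincreasing order. The set $\hat S$ is an initial segment of the ranking and is therefore contiguous. Exchangeability of the $m+1$ conformity scores gives marginal coverage.

Condition on $\hat p$. Put $\delta(x)=\|p(x)-\hat p(x)\|_1/2$ and $\bar\delta=\mathbf E_X\delta(X)$. If $Y$ were drawn from $\hat p(x)$, the conformity score would be uniform on $[0,1]$. Hence
$$\big|\mathbf P[E\le t\mid X=x]-t\big|\le\delta(x)\quad\text{for }t\in[0,1].$$
The marginal distribution function of $E$, and so its quantile function, is within $\bar\delta$ of the identity.

We may therefore couple $\hat t$ to within $\bar\delta$ of the $k$-th order statistic of $m$ uniform variables. That statistic has mean within $1/(m+1)$ of $1-\alpha$ and standard deviation at most $1/(2\sqrt m)$. Set $\Gamma=|\hat t-(1-\alpha)|+\delta(X)$. Then $\mathbf E\,\Gamma\le2\mathbf E\bar\delta+m^{-1/2}$, and Theorem 4 gives the first claim.

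The conditional coverage is at least $\hat t-\delta(X)\ge1-\alpha-\Gamma$.

Finally, if $|\hat S|=j$, the top $j-1$ labels have $\hat p(X)$-mass at most $\hat t$. Every set of at most $j-1$ labels then has $p(X)$-mass at most $\hat t+\delta(X)\le1-\alpha+\Gamma$. □

### A.7 Proof of Theorem 5

**Part (a).** The set $\{R^\pi(v)\ge t\}$ is the smallest final segment of $\pi$ containing $\{v\ge t\}$. So $\{\operatorname{env}v\ge t\}$ is the smallest member of $\mathcal G$ containing $\{v\ge t\}$. Hence $\bar p\in\mathcal U_{\mathcal G}$ for all $p\in\Delta$, and $\operatorname{env}q=q$ for $q\in\mathcal U_{\mathcal G}$. Sections A.2–A.5 use no other property of $\mathcal U$.

**A common step for (b) and (c).** In both cases $\mathcal U_{\mathcal G}$ is a finite union of polytopes that contains a distribution with distinct entries. It is thus compact, with nonempty interior in the affine hull of $\Delta$.

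Suppose $\sigma$ convexifies it. Let $h(q)$ be the projection of $\sigma(q)$ onto $\mathbf 1^\perp$. Strict propriety gives $\langle q-q',h(q)-h(q')\rangle>0$ for $q\ne q'$. So $h$ is a homeomorphism onto a compact convex set $Q$. By invariance of domain, $Q$ has dimension $K-1$.

**Part (b).** Sufficiency is (a). For necessity, note that the interior of $Q$ is dense in $Q$. Its preimage is dense in $\mathcal U_{\mathcal G}$, and by invariance of domain it is open in the affine hull of $\Delta$. Distributions with distinct entries are therefore dense in $\mathcal U_{\mathcal G}$.

Given a nonempty $S\in\mathcal G$, choose such a distribution close to the uniform distribution on $S$, and list the labels by increasing probability. All final segments of this order lie in $\mathcal G$, and $S$ is one of them. Since $\mathcal G$ is closed under intersection, these orders generate it.

**Part (c).** Since $K-1\ge3$, removing any one point from $Q$ leaves a simply connected set. We show that $\mathcal U_{\mathcal G}\setminus\{u\}$ is not simply connected.

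Let $\chi(v)=\sum_yv_ye^{2\pi iy/K}$, so that $\chi(\mathbf 1)=0$. Take $q\in\mathcal U_{\mathcal G}\setminus\{u\}$. Measure angles from a least likely label, and let a most likely label have angle $\vartheta\in(0,2\pi)$. Then $q-(\min_yq_y)\mathbf 1$ is a positive combination of indicators of arcs $[\vartheta_1,\vartheta_2]$ with
$$0<\vartheta_1\le\vartheta\le\vartheta_2<2\pi .$$
On each such indicator, $\chi$ is nonzero with angle $(\vartheta_1+\vartheta_2)/2\in(\vartheta/2,\vartheta/2+\pi)$. These values lie in one open half-plane, so $\chi(q)\ne0$.

The polygonal loop $e_1,e_2,\dots,e_K,e_1$ lies in $\mathcal U_{\mathcal G}\setminus\{u\}$. Its image under $\chi$ winds once around $0$, so the loop cannot be contracted in that set. This is the required contradiction. □
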